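# Responsive, unit-independent weighting methods for pairwise comparison matrices minimize a sum of convex discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many procedures derive weights from a pairwise comparison matrix by minimizing a sum of discrepancies. We show that this form follows from qualitative requirements. Call a method *responsive* if its weights cannot stay the same when the judgments between a group of decisions and the rest are revised in favour of the group.

Consider methods defined on all positive reciprocal matrices of order $N\ge3$ and exact on the consistent ones. We prove that such a method is responsive and independent of units if and only if it minimizes a sum of differentiable, strictly convex functions of the logarithmic errors. An equivalent condition is that the method is strictly monotone and that the change in its weights is always efficient for the change in the judgments. No formula, continuity or symmetry is assumed.

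For incomplete matrices with a 2-connected comparison graph, the first equivalence holds exactly when the graph is a cycle or a subdivision of a 3-connected graph. For $N\ge4$ we also characterize the responsive procedures that apply a continuous method to several complete matrices and combine the results continuously and unanimously. The row geometric mean is the only anonymous, unit-independent method that can be used in this way.

**Keywords:** Analytic Hierarchy Process, Efficiency, Axiomatic characterization, Geometric mean, Network flows.

## 1 Introduction

In the Analytic Hierarchy Process, a decision-maker compares $N$ decisions in pairs. The answers form a positive reciprocal matrix $A=(a_{ij})$, and one looks for positive weights, defined up to a common factor, with

$$\frac{x_i}{x_j}\approx a_{ij}.$$

A *weighting method* assigns weights $x(A)$ to every such matrix, and returns $x$ when $a_{ij}=x_i/x_j$ for all $i,j$. Many methods are in use, see e.g. [8]. Among them are the Eigenvector Method and the methods that solve a problem

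$$\min_{x\in\mathbb R^N_{++}}\ \sum_{i<j}\Phi_{ij}\Big(\log a_{ij}-\log\frac{x_i}{x_j}\Big). \tag{1}$$

The choice $\Phi_{ij}(t)=t^2$ gives the row geometric mean.

Blanquero, Carrizosa and Conde [4] asked which weights a sensible method may return. They proposed the *efficient* ones: those for which no error $|x_i/x_j-a_{ij}|$ can be reduced without increasing another. They characterized efficiency by the strong connectivity of a digraph, and showed that the Eigenvector Method can fail the test. See [5, 6, 16] for later work. Efficiency concerns one matrix at a time, so it imposes no relation between the answers that a method gives for different matrices.

This leads from sensible weights to sensible methods. Take a group $S$ of decisions. Raise at least one judgment $a_{ij}$ with $i\in S$, $j\notin S$, lower none of these, and change at will the judgments inside $S$ and inside its complement. We call a method *responsive* if the weight vector never stays the same under such a revision. The requirement is ordinal, and it does not even prescribe the direction in which the weights move. It implies efficiency. We call a method *unit-independent* if $x(DAD^{-1})=Dx(A)$, up to a factor, for every positive diagonal matrix $D$.

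Our aim is to determine all methods with these two properties. Theorem 13 shows that they are exactly the methods (1) with differentiable, strictly convex $\Phi_{ij}$. They are also exactly the strictly monotone methods for which the entrywise quotient $x(A')/x(A)$ is always efficient for the entrywise quotient $A'/A$. Theorem 16 determines the 2-connected comparison graphs on which the first description remains valid. Theorem 17 and Corollary 18 treat continuous aggregation over several experts or criteria, for $N\ge4$.

The axiomatizations of the geometric mean in [3, 10, 11, 15] single out one method. Each uses an algebraic axiom involving powers or products of judgments. Cook and Kress [9] start from distance minimization and axiomatize the distance. Aczél and Saaty [1] obtain geometric aggregation within the class of quasi-arithmetic means. In neighbouring settings, Chebotarev and Shamis [7] derive a monotone implicit form, not necessarily additive, for scoring methods, and Csiszár [13] derives separable objectives from axioms that relate different constraint sets. Here a single size of problem is considered, and both the minimization and the sum in (1) are conclusions.

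The idea that overlapping independence conditions force additivity is due to Debreu [14] and Gorman [17], and we use it in the form given by Maksa [18]. The closest structural result is Zaslavsky's theorem [20] that biased expansions of 3-connected graphs come from groups. There the relations live on cycles and are assumed to be uniquely solvable everywhere. Ours live on cuts and are in general solvable only locally. The easy direction, from a conservation law to sign conditions, is classical for monotone networks [19].

## 2 A conservation law

We work with $b_{ij}=\log a_{ij}$ and $y_i=\log x_i$, so weights lie in $Y=\mathbb R^N/\mathbb R\mathbf 1$. Let $G$ be a connected loopless graph on $\{1,\dots,N\}$ whose edge set $E$ lists the comparisons made. Complete matrices correspond to $G=K_N$. Parallel edges are allowed, but graphs called 2-connected or 3-connected are simple.

Each edge has a reference orientation. For $r\in\mathbb R^E$ and an edge $e$ from $i$ to $j$ we write $r_{ij}=r_e$ and $r_{ji}=-r_e$. Put

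$$(\nabla y)_{ij}=y_i-y_j,\qquad (\operatorname{div}r)_i=\sum_j r_{ij},$$

where the sum runs over the edges at $i$. A *circulation* is a vector with zero divergence. A weighting method is a map $F:\mathbb R^E\to Y$ with $F(\nabla y)=y$ for all $y$. Throughout, $S$ denotes a nonempty proper set of vertices.

**Definition 1** *A vector $d\in\mathbb R^E$ favours $S$ if $d_{ij}\ge0$ on all edges with $i\in S$, $j\notin S$, with at least one strict inequality. It is balanced if it favours no $S$. A map $F:\mathbb R^E\to Y$ is responsive if $F(b)=F(b')$ implies that $b'-b$ is balanced.*

Balance depends only on signs, and circulations are balanced. A balanced vector cannot be nonzero on exactly one edge of a cut. Moreover:

**(B)** If $d$ is balanced and $d_{ij}>0$, then this edge lies on a directed cycle along which $d$ is positive.

Indeed, let $S$ consist of the vertices from which $i$ can be reached along positive edges. No positive edge enters $S$, so $d$ would favour $S$ if $j\notin S$. In particular, a balanced vector supported on a forest is zero.

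A *box* is a product of open intervals, bounded or not. Manifolds are topological and have no boundary. We repeatedly use invariance of domain: a continuous injection between manifolds of the same dimension is open.

**Definition 2** *A nonempty set $M\subseteq\mathbb R^E$ is a Kirchhoff set of $G$ if it is a relatively closed subset of a box, it is a manifold of dimension $|E|-N+1$, and $r-s$ is balanced for all $r,s\in M$.*

**Lemma 3** *Every nonempty fibre of a continuous responsive map $F:\mathbb R^E\to Y$ is a Kirchhoff set.*

**Proof**

Fibres are closed and have balanced differences. Let $T$ be a spanning tree. By (B), the continuous map $b\mapsto(b_{E\setminus T},F(b))$ is injective. Its domain and target have dimension $|E|$, so it is a homeomorphism onto an open set. Each fibre is therefore homeomorphic to an open subset of $\mathbb R^{E\setminus T}$. □

**Lemma 4** *Let $M$ be a Kirchhoff set of $G$.*

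1. *For every spanning tree $T$, the projection of $M$ to $\mathbb R^{E\setminus T}$ is a homeomorphism onto an open set. We call it the chart of $T$.*
2. *If $D\subseteq E$ and $G-D$ is connected, every nonempty slice $M_t=\{r\in M:r_D=t\}$ is a Kirchhoff set of $G-D$. Every nonempty intersection of $M$ with a box is a Kirchhoff set of $G$.*
3. *$M$ is connected.*
4. *If $M$ is a closed subset of a Kirchhoff set $M'$ of $G$, then $M=M'$.*

**Proof**

Part 1 follows from (B) and invariance of domain. For Part 2, use the chart of a spanning tree of $G-D$. The assertion about boxes is immediate.

For Part 3, take $r,s\in M$. The points of $M$ lying coordinatewise between $r$ and $s$ form a compact set. In the component of $r$ in this set, choose $p$ minimizing $\|s-p\|_1$. Suppose $p\ne s$. By (B), $s-p$ is positive along a directed cycle $C$.

Choose a spanning tree $T$ containing all of $C$ except one edge $e$. In the chart of $T$, move from $p$ by increasing only the coordinate $e$, in the direction of $C$. The displacement is balanced and supported on $T+e$. By (B) it is positive along $C$ and zero elsewhere. A small move therefore stays in the component and comes closer to $s$, a contradiction. Hence $p=s$.

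In Part 4, $M$ is also open in $M'$ by invariance of domain, and $M'$ is connected. □

If $G$ is 2-connected, every edge lies outside some spanning tree. Hence $r\mapsto r_e$ is an open map on $M$, its fibres are connected, and its image $I_e$ is an open interval.

**Definition 5** *A law of a Kirchhoff set $M$ of a 2-connected graph is a family of continuous, strictly increasing functions $\varphi_e:I_e\to\mathbb R$ such that $\varphi(r)=(\varphi_e(r_e))_e$ is a circulation for every $r\in M$.*

For the reverse orientation we put $\varphi_{ji}(t)=-\varphi_{ij}(-t)$. A law determines $M$:

$$M=\Big\{r\in\prod_e I_e:\ \operatorname{div}\varphi(r)=0\Big\}. \tag{2}$$

Indeed, the right side is homeomorphic to an open set of circulations, and its differences have the signs of circulations. It is thus a Kirchhoff set, and Lemma 4(4) applies.

The next three lemmas allow us to compare laws and to glue them. The first is a standard form of Pexider's equation.

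**Lemma 6** *Let $k\ge2$, and let $g_1,\dots,g_k$ be continuous real functions on boxes in $\mathbb R^n$. If $\sum_i g_i(\tau_i)$ depends only on $\sum_i\tau_i$, then the $g_i$ are affine with the same linear part.*

**Proof**

For $i\ne j$ we have $g_i(\tau+\eta)-g_i(\tau)=g_j(\tau'+\eta)-g_j(\tau')$ whenever all arguments are admissible. For small $\eta$, this increment is therefore independent of the base point and of the index. As a function of $\eta$ it is continuous and additive near $0$, hence linear. □

**Lemma 7** *Let $M$ be a Kirchhoff set of a graph $H$, and let $p\in M$. Let $D$ be a possibly empty set of edges such that $G=H-D$ is 2-connected. There is $\varepsilon>0$ such that $M_t\neq\emptyset$ whenever $\|t-p_D\|_\infty<\varepsilon$, and the following holds for any two such vectors $t,t'$.*

*Let $\varphi$ and $\psi$ be laws of $M_t$ and $M_{t'}$. Let $w$ have degree at least 3 in $G$, and suppose that $t$ and $t'$ agree on the edges of $D$ at $w$. Then there is $c_w>0$ such that $\psi_e-c_w\varphi_e$ is defined and constant on $(p_e-\varepsilon,p_e+\varepsilon)$ for every edge $e$ of $G$ at $w$.*

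**Proof**

Choose $\varepsilon$ so that, for every spanning tree of $G$, the image of the corresponding chart of $M$ contains the open cube of radius $\varepsilon$ around the image of $p$. The slices in question are then nonempty.

Orient the edges at $w$ away from $w$. Fix an edge $f$ of $G$ at $w$, and add it to a spanning tree of $G-w$. Prescribe values $z_e\in(p_e-\varepsilon,p_e+\varepsilon)$ on the other edges of $G$ at $w$. The chart of this tree gives points $r\in M_t$ and $r'\in M_{t'}$ with these values. They agree on all edges of $H$ at $w$ other than $f$, so $r_f=r'_f$. Consequently

$$\sum_{e\ne f}\varphi_e(z_e)=-\varphi_f(r_f),\qquad \sum_{e\ne f}\psi_e(z_e)=-\psi_f(r_f).$$

The second sum is a function of the first, and both have at least two terms. Lemma 6, applied to the functions $\psi_e\circ\varphi_e^{-1}$, gives the assertion for $e\ne f$. Repeat with another choice of $f$. A third edge at $w$ shows that the factor is the same. □

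We say that two families $\varphi,\psi$ of functions, indexed by the same edges, are *equivalent at $q$* if there is a single $c>0$ such that each $\psi_e-c\varphi_e$ is defined and constant near $q_e$.

**Lemma 8** *Let $X$ be either a Kirchhoff set of a 2-connected graph, or $\mathbb R^E$ with $I_e=\mathbb R$. Let $E'\subseteq E$. For each $p\in X$ let $\varphi^p=(\varphi^p_e)_{e\in E'}$ be a family of continuous, strictly increasing functions, with $\varphi_e^p$ defined near $p_e$. Suppose that $\varphi^q$ and $\varphi^p$ are equivalent at $q$ for all $q\in X$ close enough to $p$.*

*Then there are continuous, strictly increasing $\pi_e:I_e\to\mathbb R$, $e\in E'$, such that $\pi$ and $\varphi^p$ are equivalent at $p$ for every $p\in X$.*

**Proof**

Fix $e$, and consider germs of functions up to composition on the left with an increasing affine map. The class of the germ of $\varphi^p_e$ at $t$ is locally constant as $p$ ranges over the connected set $\{p\in X:p_e=t\}$. It thus depends only on $t$. Call it $C_t$.

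Since $p\mapsto p_e$ is open, $\varphi^p_e$ represents $C_t$ for all $t$ near $p_e$. So $I_e$ is covered by open intervals, each carrying a function that represents $C_t$ at all its points. On the intersection of two such intervals, the affine map relating the two functions is locally constant, hence constant. Patching the functions successively along $I_e$ gives $\pi_e$.

Now write $\varphi^p_e=c_e(p)\pi_e+\text{const}$ near $p_e$. For $q$ near $p$, the quotient $c_e(q)/c_e(p)$ does not depend on $e$. The ratios $c_e/c_{e'}$ are thus locally constant, and hence constant on $X$. It remains to multiply each $\pi_e$ by $c_e(p^0)$, for one fixed $p^0\in X$. □

We shall use two published results.

**(GA)** [18]; see also [17]. Let $J_1,J_2,J_3$ be open intervals, and suppose that
$$R(P(\xi,\eta),\zeta)=R'(\xi,Q(\eta,\zeta))\quad\text{on }J_1\times J_2\times J_3.$$
Here $P,Q,R,R'$ are real functions on $J_1\times J_2$, $J_2\times J_3$, $P(J_1\times J_2)\times J_3$ and $J_1\times Q(J_2\times J_3)$, all continuous and strictly increasing in each variable. Then the common value equals $\omega(\alpha(\xi)+\beta(\eta)+\gamma(\zeta))$ for some continuous, strictly increasing $\alpha,\beta,\gamma,\omega$.

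**(BG)** [2]. Every 3-connected graph other than $K_4$ has an edge whose deletion leaves a subdivision of a 3-connected graph.

**Theorem 9** *Let $G$ be a cycle, a 3-connected graph, or a subdivision of a 3-connected graph. Then every Kirchhoff set of $G$ has a law. If $G$ is 3-connected, any two laws of the same set satisfy $\psi_e=c\varphi_e+d_e$, with constants $d_e$ and one $c>0$.*

**Proof**

*Uniqueness.* Apply Lemma 7 with $D=\emptyset$. Adjacent vertices have the same factor, so the two laws are equivalent at every $p\in M$. The factor is locally constant in $p$, hence equal to a constant $c$. Each $\psi_e-c\varphi_e$ is then locally constant on $I_e$, hence constant.

*Vertices of degree two.* Let $v$ have only the neighbours $u$ and $w$. For $r,s\in M$, the numbers $r_{uv}-s_{uv}$ and $r_{vw}-s_{vw}$ have the same sign. Thus $r_{vw}=\theta(r_{uv})$ for an increasing bijection $\theta$ between two open intervals, which is necessarily a homeomorphism. On a cycle, all coordinates are such functions of one of them, and the inverse functions form a law.

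Suppose instead that $v$ subdivides an edge $uw$ of a 2-connected graph $G'$. Dropping $r_{vw}$ maps $M$ homeomorphically onto a closed subset of the product of the remaining intervals $I_e$. This is a Kirchhoff set of $G'$, since a cut of $G'$ becomes a cut of $G$ when $v$ is placed on the side of $w$. A law of this set extends to $M$ by $\varphi_{vw}=\varphi_{uv}\circ\theta^{-1}$.

The existence of laws thus passes to subdivisions. We treat 3-connected graphs by induction on the number of edges.

*The graph $K_4$.* Fix $p\in M$. In the chart of the tree $\{14,23,24\}$, let $\xi=r_{12}$, $\eta=r_{13}$, $\zeta=r_{43}$ range over a box around their values at $p$. Balance at the vertices $1,3,4,2$ gives, respectively,

$$r_{41}=P(\xi,\eta),\quad r_{32}=Q(\eta,\zeta),\quad r_{24}=R(r_{41},\zeta),\quad r_{24}=R'(\xi,r_{32}),$$

with all four functions strictly increasing in each variable. The chart shows that $P$ and $Q$ are continuous. So is $R$, because $(\xi,\eta,\zeta)\mapsto(P(\xi,\eta),\zeta)$ is open, and likewise $R'$.

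By (GA), $\alpha(\xi)+\beta(\eta)+\gamma(\zeta)$ is a continuous, strictly increasing function of $r_{24}$. Fixing $\zeta$ shows that $\alpha+\beta$ is such a function of $r_{41}$. Fixing $\xi$ shows that $\beta+\gamma$ is such a function of $r_{32}$. The values

$$\alpha,\quad\beta,\quad\gamma,\quad\alpha+\beta,\quad\beta+\gamma,\quad\alpha+\beta+\gamma$$

on the arcs $12,13,43,41,32,24$ form a circulation. We have therefore found a law $\varphi^p$ of the intersection of $M$ with a box around $p$.

For $q\in M$ in this box, uniqueness on the intersection of the boxes around $p$ and $q$ shows that $\varphi^q$ and $\varphi^p$ are equivalent at $q$. Lemma 8 gives $\pi$ such that $\operatorname{div}\pi(r)$ is locally constant on $M$, hence constant. Subtracting $\pi(p^0)$, for a fixed $p^0\in M$, gives a law.

*The inductive step.* Choose an edge $uv$ as in (BG). By induction and the subdivision step, every nonempty slice $\{r\in M:r_{uv}=t\}$ has a law on $G-uv$. Let $\varphi^p$ be a law of the slice through $p$.

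Lemma 7, with $D=\{uv\}$, applies at every vertex $w\notin\{u,v\}$. The factors $c_w$ coincide, since $G-\{u,v\}$ is connected. Every edge other than $uv$ has an end outside $\{u,v\}$. Hence $\varphi^q$ and $\varphi^p$ are equivalent at $q$ for $q$ near $p$. Lemma 8 gives functions $\pi_e$, $e\ne uv$, which we normalize to vanish at the coordinates of a fixed $p^0\in M$.

The divergence of $\pi(r)$ in $G-uv$ is locally constant on each slice, and slices are connected. It is therefore a function $\kappa(t)\in\mathbb R^N$ of $t=r_{uv}$. This function is continuous because $r\mapsto r_{uv}$ is open.

For a vertex $w$, take a spanning tree of $G-uv$ in which $w$ is a leaf. In its chart, increase only $r_{uv}$.

- If $w\notin\{u,v\}$, balance shows that no coordinate at $w$ changes. So $\kappa_w$ is locally constant, and hence zero.
- If $w=u$, the only other coordinate at $u$ that can change is that of the tree edge leaving $u$, and it must decrease. So $\kappa_u$ is strictly decreasing.

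The components of $\kappa$ sum to zero, so $\kappa_v=-\kappa_u$. Setting $\pi_{uv}=-\kappa_u$ completes $\pi$ to a law of $M$. □

Lemma 3, Theorem 9 and (2) now describe the continuous responsive methods, whether or not they are unit-independent.

**Corollary 10** *Let $G$ be 3-connected, for instance $G=K_N$ with $N\ge4$. A continuous weighting method $F$ is responsive iff for every $y\in Y$ there are open intervals $I^y_e$ and continuous, strictly increasing functions $\varphi^y_e$ on them such that*

$$F(b)=y\iff b\in\prod_e I_e^y\ \text{ and }\ \sum_j\varphi^y_{ij}(b_{ij})=0\ \text{ for all } i.$$

For the converse direction, note that a difference of two solutions has the signs of a circulation.

## 3 Discrepancy minimization and efficiency

Call $d$ *weakly balanced* if there is no $S$ with $d_{ij}>0$ on all edges from $S$ to its complement. For complete matrices, [4, Corollary 10] states that $y$ is efficient for $b$ iff the digraph with arcs $\{(i,j):y_i-y_j\ge b_{ij}\}$ is strongly connected. Equivalently,

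$$y\text{ is efficient for }b\iff b-\nabla y\text{ is weakly balanced}. \tag{3}$$

Since $b$ and $\nabla F(b)$ receive the same weights, every responsive method gives efficient weights.

**Definition 11** *A weighting method $F$ is*

- *unit-independent if $F(b+\nabla z)=F(b)+z$ for all $b,z$;*
- *a discrepancy method if there are open intervals $I_e\ni0$ and differentiable, strictly convex $\Phi_e:I_e\to\mathbb R$, with minimum $\Phi_e(0)=0$, such that for every $b$ the vector $F(b)$ solves*
$$\min\Big\{\sum_e\Phi_e\big(b_e-(\nabla y)_e\big):\ b-\nabla y\in\prod_e I_e\Big\}. \tag{4}$$

*For complete matrices, we say that $F$*

- *is strictly monotone if raising $b_{ij}$ alone strictly raises $F_i(b)-F_k(b)$ for all $k\ne i$;*
- *revises efficiently if $F(b')-F(b)$ is efficient for $b'-b$, for all $b,b'$;*
- *is anonymous if it commutes with relabellings of the decisions.*

Strict monotonicity is a strict version, for ratios of weights, of the conditions studied in [12].

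**Lemma 12** *If $c-\nabla z$ is weakly balanced, then $\max_i z_i-\min_i z_i\le(N-1)\|c\|_\infty$.*

**Proof**

Take two consecutive values of $z$, and let $S$ be the set where $z$ is at most the smaller one. Some edge from $i\in S$ to $j\notin S$ has $c_{ij}\le z_i-z_j$. The gap between the two values is therefore at most $\|c\|_\infty$. There are at most $N-1$ gaps. □

**Theorem 13** *Let $F$ be a weighting method for complete matrices of order $N\ge3$. The following statements are equivalent:*

1. *$F$ is unit-independent and responsive.*
2. *$F$ is strictly monotone and revises efficiently.*
3. *$F$ is a discrepancy method.*

*For $N\ge4$, the functions $\Phi_e$ are unique up to one common positive factor, on the intervals of errors that actually occur.*

**Proof**

Put $M=F^{-1}(0)$, so that $0\in M$. If $F$ is unit-independent, $M$ is the set of all error vectors $b-\nabla F(b)$.

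(1 ⇒ 3) For all $b,b'$, the vector

$$(b'-b)-\nabla\big(F(b')-F(b)\big) \tag{5}$$

is a difference of two points of $M$, so it is balanced. By Lemma 12, $F$ is continuous. By Lemma 3 and Theorem 9, $M$ has a law $\varphi$, and we may subtract $\varphi(0)$ to get $\varphi_e(0)=0$. Put $\Phi_e(t)=\int_0^t\varphi_e$. The optimality condition of the convex problem (4) is $\operatorname{div}\varphi(b-\nabla y)=0$, and $y=F(b)$ satisfies it.

(3 ⇒ 1) The feasible set of (4) is open and convex, and the objective is strictly convex on it. Thus $F(b)$ is the unique feasible $y\in Y$ with $\operatorname{div}\Phi'(b-\nabla y)=0$. This gives unit independence. If $F(b)=F(b')=y$, then $b'-b$ has the signs of the circulation $\Phi'(b'-\nabla y)-\Phi'(b-\nabla y)$, so it is balanced.

The derivatives $\Phi'_e$ are continuous, vanish at $0$ and restrict to a law of $M$. The uniqueness assertion therefore follows from Theorem 9.

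(1 ⇒ 2) Since (5) is balanced, $F$ revises efficiently by (3). Let $b'$ arise from $b$ by raising $b_{ij}$, and put $z=F(b')-F(b)$. By responsiveness, $z$ is not constant. Suppose that $z$ attains its maximum at some $k\ne i$. Then (5) is nonpositive on all edges leaving $k$, and negative on at least one. This contradicts balance. Hence $z_i>z_k$ for all $k\ne i$.

(2 ⇒ 1) By (3), the vector (5) is always weakly balanced. Lemma 12 shows that $F$ is continuous. For $b'=b+\nabla z$, the same lemma with $c=0$ gives unit independence. Thus $b\mapsto b-\nabla F(b)$ induces a homeomorphism of $\mathbb R^E/\nabla Y$ onto $M$. So $M$ is a manifold of dimension $|E|-N+1$, and its differences are weakly balanced.

We claim that two points $r,s\in M$ cannot differ on exactly one edge at a vertex $v$. Suppose they do, with $s_{vu}<r_{vu}$. Obtain $b$ from $r$ by lowering $r_{vu}$ to $s_{vu}$, and let $y=F(b)$. Since $F(r)=0$, strict monotonicity gives $y_v-y_k<0$ for all $k\ne v$. The point $b-\nabla y\in M$ then exceeds $s$ on every edge leaving $v$, contradicting weak balance.

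Every forest with an edge has a leaf. By the claim, the projection of $M$ to $\mathbb R^{E\setminus T}$ is injective for every spanning tree $T$. It is therefore a homeomorphism onto an open set.

Suppose now that $r,s\in M$ and that $r-s$ favours $S$, strictly on the edge $e$. Choose $T$ with $e$ as its only edge across the cut. Starting from $r$, raise the other coordinates leaving $S$ slightly. This gives $r'\in M$ with $r'-s$ strictly positive across the whole cut, a contradiction. Differences in $M$ are thus balanced. By unit independence, $F$ is responsive. □

**Corollary 14** *For $N\ge3$, the anonymous, unit-independent, responsive methods are exactly those that minimize*

$$\sum_{i<j}\Phi\Big(\log a_{ij}-\log\frac{x_i}{x_j}\Big)$$

*for an even, differentiable, strictly convex $\Phi:\mathbb R\to\mathbb R$. Equivalently, they are the maximum likelihood estimators for independent logarithmic errors with a common positive, even, differentiable, strictly log-concave density.*

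**Proof**

Anonymity makes $M$ invariant under relabelling. Its coordinate intervals therefore coincide and are symmetric about $0$. They are unbounded, since the errors satisfy $r_{12}+r_{23}+r_{31}=b_{12}+b_{23}+b_{31}$. Hence they equal $\mathbb R$.

Relabelling a law gives a law. The sum of all relabellings is a law with the same function on every ordered pair, and this function is odd. Its integral is $\Phi$.

Conversely, every such $\Phi$ is coercive, so it defines an anonymous discrepancy method. The density is proportional to $e^{-\Phi}$. □

**Remark 15** For $N\ge4$, each method in Theorem 13 determines its own inconsistency index up to a factor, namely the optimal value of (4).

Strict monotonicity cannot be dropped from Statement 2. The method that returns the first column of $A$ is linear in $b$, and its errors vanish on a spanning star. It therefore revises efficiently. But it ignores $a_{23}$, so it is not responsive.

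## 4 Incomplete matrices

The equivalence of Statements 1 and 3 depends on which comparisons are made. It already fails for four decisions with one comparison missing.

**Theorem 16** *Let $G$ be 2-connected. The following statements are equivalent:*

1. *The unit-independent responsive methods on $G$ are exactly the discrepancy methods.*
2. *$G$ is a cycle, a 3-connected graph, or a subdivision of a 3-connected graph.*

**Proof**

(2 ⇒ 1) The proofs of (1 ⇒ 3) and (3 ⇒ 1) in Theorem 13 use no property of the graph beyond the existence of laws. Theorem 9 provides it.

(1 ⇒ 2) We first show that any Kirchhoff set $M\ni0$ that is closed in $\mathbb R^E$ comes from a method. Consider the map $(r,y)\mapsto r+\nabla y$ from $M\times Y$ to $\mathbb R^E$. By Lemma 12, the distance between two pairs is at most a constant times the distance between their images. The map is thus injective and has closed image. Its image is open by invariance of domain, so it is bijective.

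The formula $F(r+\nabla y)=y$ then defines a unit-independent responsive method. If $F$ is a discrepancy method, $M$ has a law with $\varphi(0)=0$. It suffices to construct such an $M$ without a law whenever Statement 2 fails.

Suppress the vertices of degree two in $G$. The resulting loopless graph has minimum degree at least 3 and no cut vertex. Since Statement 2 fails, it has either two parallel edges with ends $u,v$, or a separating pair $u,v$. Splitting off the two parallel edges, or one side of the separation, leads to one of two cases.

*Case (a): $G$ consists of three internally disjoint paths from $u$ to $v$.* Let $M$ consist of the vectors that are constant along each path, with values

$$a,\qquad a',\qquad -\big(a+a'+\max\{a,a'\}\big)\qquad(a,a'\in\mathbb R).$$

A nonzero difference of two such vectors is positive on one path and negative on another, so it is balanced. Thus $M$ is a closed Kirchhoff set.

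A law would give continuous, strictly increasing $\alpha,\alpha'$ such that $\alpha(a)+\alpha'(a')$ depends only on $a+a'+\max\{a,a'\}$. Apply Lemma 6 on the boxes $a>t>a'$, for all $t$. It shows that $\alpha$ and $\alpha'$ are affine, with slopes in the ratio $2:1$. The boxes $a<t<a'$ give the ratio $1:2$, a contradiction.

*Case (b): $G$ is the union of edge-disjoint connected subgraphs $G_1,G_2$ that share exactly the vertices $u,v$, and neither is a path.* Let $M$ consist of the vectors that, for some $t\in\mathbb R$, are a flow of value $t$ from $u$ to $v$ on $G_1$ and a flow of value $t^3$ from $v$ to $u$ on $G_2$.

This set is closed. It is parametrized by $t$ and a circulation on each $G_k$, so it is a manifold of dimension $|E|-N+1$. A difference of two of its points becomes a circulation when its $G_2$-part is multiplied by a suitable positive number. Thus $M$ is a Kirchhoff set.

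Choose a path $P_k$ between $u$ and $v$ in $G_k$. The graph $G_k$ with a new edge $uv$ has no cut vertex, so the cycle $P_k+uv$ has an ear. Rerouting along the ear gives a second path $P_k'$ such that $P_k\cup P_k'$ contains exactly one cycle.

Send amounts $a,a'$ from $u$ to $v$ along $P_1,P_1'$. Send $c,c'$ back along $P_2,P_2'$, where $c+c'=(a+a')^3$. This gives a point $r\in M$. On each of the four paths choose an edge that lies on no other. These edges form a cut of the union of the paths. A law with $\varphi(0)=0$ makes $\varphi(r)$ a circulation supported on this union, so

$$\alpha(a)+\alpha'(a')=\gamma(c)+\gamma'(c')\quad\text{whenever } c+c'=(a+a')^3,$$

where $\alpha,\alpha',\gamma,\gamma'$ are the functions of the law on the four edges. By Lemma 6, the two sides are $\mu(a+a')$ and $\nu(c+c')$ with $\mu,\nu>0$. Then $\mu t=\nu t^3$ for all $t$, which is impossible. □

## 5 Aggregation of weights

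Suppose that $m\ge2$ experts, or criteria, provide complete matrices $b^1,\dots,b^m$. It is common to derive weights from each matrix and then combine them:

$$\Gamma(b^1,\dots,b^m)=h\big(F(b^1),\dots,F(b^m)\big).$$

We call $h:Y^m\to Y$ *unanimous* if $h(y,\dots,y)=y$. Definition 1 applies to $\Gamma$ on the graph with $m$ parallel copies of each edge of $K_N$. Responsiveness then requires the final weights to change when some judgment across a cut moves in favour of $S$ and none moves against it.

Given continuous, strictly increasing functions $\pi_e:\mathbb R\to\mathbb R$, put $s(y)=\operatorname{div}\pi(\nabla y)$. The *score method* with scales $\pi$ returns the solution $y$ of $s(y)=\operatorname{div}\pi(b)$, that is,

$$\sum_j\pi_{ij}(y_i-y_j)=\sum_j\pi_{ij}(b_{ij}),\qquad i=1,\dots,N. \tag{6}$$

There is exactly one solution in $Y$, because (6) is the optimality condition for the strictly convex, coercive function

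$$y\mapsto\sum_e\int_{b_e}^{(\nabla y)_e}\big(\pi_e(t)-\pi_e(b_e)\big)\,dt.$$

The scale $\pi_e(t)=t$ gives the row geometric mean, and $\pi_e(t)=\tanh(t/2)$ gives the Bradley–Terry equations.

**Theorem 17** *Let $N\ge4$ and $m\ge2$. Let $F$ be a continuous weighting method, and let $h$ be continuous and unanimous. Then $\Gamma$ is responsive iff $F$ is a score method and, for every $z\in Y$, there are numbers $\lambda_k(z)>0$ with sum 1 such that*

$$h(y^1,\dots,y^m)=z\ \Longrightarrow\ \sum_k\lambda_k(z)\,s(y^k)=s(z). \tag{7}$$

**Proof**

Suppose that the conditions hold and that $\Gamma(b)=\Gamma(\hat b)=z$. The vectors $\lambda_k(z)(\pi(\hat b^k)-\pi(b^k))$ together form a circulation on the $m$-fold graph. It has the signs of $\hat b-b$, so $\Gamma$ is responsive.

Conversely, let $\Gamma$ be responsive.

*Step 1: $F$ is a score method.* The map $\Gamma_2(b,t)=\Gamma(b,t,0,\dots,0)$ is continuous and responsive on the doubled graph. For fixed $t$, the map $\Gamma_2(\cdot,t)$ is responsive and factors through $F$. Hence $F$ is responsive. Each nonempty fibre of $\Gamma_2(\cdot,t)$ contains a fibre of $F$, and equals it by Lemmas 3 and 4(4).

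For $p\in\mathbb R^E$, let $\varphi^p$ be a law of the fibre of $F$ through $p$. Fix $p$, and let $M$ be the fibre of $\Gamma_2$ through $(p,0)$. Let $D$ be the second copy of $E$, and take $\varepsilon$ from Lemma 7 at $(p,0)$. The slices $M_t$ with $\|t\|_\infty<\varepsilon$ are fibres of $F$, so they have laws.

Let $T$ be a spanning tree of $K_N$, placed in the copy $D$. For $q$ near $p$, its chart gives a point $(q,t)\in M$ with $t$ supported on $T$ and $\|t\|_\infty<\varepsilon$. Pass from $0$ to $t$ one coordinate at a time. When the coordinate $uv$ changes, Lemma 7 applies at all vertices other than $u,v$, and these are mutually adjacent. So on all edges $e\ne uv$ the law changes, on $(p_e-\varepsilon,p_e+\varepsilon)$, by one common factor and additive constants.

It follows that $\varphi^q_e-c_T\varphi^p_e$ is constant on that interval for all $e\notin T$, with one $c_T>0$. Any two edges of $K_N$ are avoided by some spanning tree. Hence $\varphi^q$ and $\varphi^p$ are equivalent at $q$.

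Lemma 8, with $X=\mathbb R^E$, gives scales $\pi_e:\mathbb R\to\mathbb R$ such that $\operatorname{div}\pi$ is locally constant on every fibre of $F$. The fibre over $y$ is connected and contains $\nabla y$. This proves (6).

*Step 2: the form of $h$.* Fix $z$, and now let $M=\Gamma^{-1}(z)$, a Kirchhoff set of the $m$-fold graph. Put $\sigma^k=\operatorname{div}\pi(b^k)$. By (6), membership in $M$ depends only on $\sigma^1,\dots,\sigma^m$. Write

$$\sigma^k(S)=\sum_{i\in S}\sigma^k_i,\qquad \sigma(S)=\big(\sigma^1(S),\dots,\sigma^m(S)\big).$$

Fix $p\in M$. We claim that, for $b,\hat b\in M$ near $p$, the vector $\hat\sigma(S)-\sigma(S)$ cannot be both nonnegative and nonzero.

Take a spanning tree with exactly one edge leaving $S$. Let $f^k$ be the vector supported on it with divergence $\hat\sigma^k-\sigma^k$. It is small, so $\pi(b^k)+f^k=\pi(\tilde b^k)$ for some $\tilde b^k$. Then $\tilde b$ has the same scores as $\hat b$, so $\tilde b\in M$. Across the cut, $\tilde b^k-b^k$ vanishes except on the tree edge, where it has the sign of $\hat\sigma^k(S)-\sigma^k(S)$. Since $\tilde b-b$ is balanced, the claim follows.

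Near $p$ we can therefore write $\sigma^m(S)=g_S(\tau_S)$, where $\tau_S$ consists of the first $m-1$ components of $\sigma(S)$, and $g_S$ is strictly decreasing in each variable.

The chart of a tree in the last copy shows that $b\mapsto(\sigma^1,\dots,\sigma^{m-1})$ is an open map from $M$ to the $(m-1)$-tuples of vectors with zero sum. Hence each $g_S$ is continuous. Also, for $i\ne j$, the vectors $\tau_{\{i\}}$ and $\tau_{\{j\}}$ range independently over small boxes around their values at $p$. On these boxes,

$$g_{\{i\}}(\tau)+g_{\{j\}}(\tau')=g_{\{i,j\}}(\tau+\tau').$$

By Lemma 6, the functions $g_{\{i\}}$ are affine there, with a common linear part whose coefficients are negative. So $\sum_k\lambda_k\sigma^k$ is constant on $M$ near $p$, for some $\lambda_k>0$ with sum 1.

The same open map shows that $\lambda$ is uniquely determined on any nonempty open piece of $M$ where such a relation holds. Both $\lambda$ and the constant are therefore locally constant, and hence constant on $M$. At the point $(\nabla z,\dots,\nabla z)$ the constant is $s(z)$. Taking $b^k=\nabla y^k$ gives (7). □

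Every score method occurs in Theorem 17. For constant $\lambda$, define $h(y^1,\dots,y^m)=F(b)$, where $\pi(b)=\sum_k\lambda_k\pi(\nabla y^k)$. Both $F$ and $h$ are continuous, by invariance of domain applied to $s$.

**Corollary 18** *In the setting of Theorem 17, let $F$ be anonymous and unit-independent. If $\Gamma$ is responsive, then $F$ is the row geometric mean.*

*If, in addition, $h(y^1+z,\dots,y^m+z)=h(y^1,\dots,y^m)+z$ for all $z$, then $h=\sum_k\lambda_ky^k$ with constants $\lambda_k>0$ of sum 1. That is, the weights are combined by a weighted geometric mean. Conversely, these procedures are responsive.*

**Proof**

Let $M=F^{-1}(0)$. By (6) and unit independence, the functions $t\mapsto\pi_e(t+(\nabla y)_e)-\pi_e((\nabla y)_e)$ form a law of $M$ for every $y$. Theorem 9 gives

$$\pi_e\big(t+(\nabla y)_e\big)-\pi_e\big((\nabla y)_e\big)=c(y)\big(\pi_e(t)-\pi_e(0)\big),\qquad t\in I_e.$$

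The edge $12$ shows that $c(y)$ depends only on $y_1-y_2$. The edge $34$ shows that it depends only on $y_3-y_4$. Hence $c\equiv1$. Small increments of $\pi_e$ are then independent of the base point, so $\pi_e$ is affine.

Thus $M$ has a linear law. Summing its relabellings shows that $\operatorname{div}r=0$ on $M$. For $r=b-\nabla F(b)$ this says that $F_i(b)=\frac1N\sum_jb_{ij}$ up to a common constant, which is the row geometric mean.

The map $s$ is now affine and injective. If $h(y^1,\dots,y^m)=z$, the additional hypothesis gives $h(y^1-z,\dots,y^m-z)=0$. Then (7) yields $z=\sum_k\lambda_k(0)y^k$. The converse follows from Theorem 17 with $\pi_e(t)=t$. □

Unlike the group characterizations in [3, 10], Corollary 18 does not assume geometric averaging at either stage.

## 6 Eigenvector methods and responsiveness

We finish with an example showing that efficiency for every matrix cannot replace responsiveness in Theorem 13. Consider

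$$A=\begin{pmatrix}1&2&\frac12&1&1\\ \frac12&1&2&1&1\\ 2&\frac12&1&2&\frac12\\ 1&1&\frac12&1&2\\ 1&1&2&\frac12&1\end{pmatrix}.$$

Each row contains as many entries $2$ as entries $\frac12$. Hence $\sum_j\varphi(\log a_{ij})=0$ for every $i$ and every odd $\varphi$. By Corollary 14, all anonymous, unit-independent, responsive methods give equal weights for $A$.

The Eigenvector Method does not, because the row sums are $5.5,\ 5.5,\ 6,\ 5.5,\ 5.5$.

Now let $v$ and $u$ be the right and left Perron vectors, and take $x_i=\sqrt{v_i/u_i}$. This method is smooth, anonymous and unit-independent. Furtado and Johnson [16] proved that its weights are efficient for every positive reciprocal matrix.

If it gave equal weights for $A$, then $u$ would be proportional to $v$, so $(A-A^{\top})v=0$. Rows $1,2,4,5$ of this system read

$$v_2=v_3,\qquad v_3=v_1,\qquad v_5=v_3,\qquad v_3=v_4.$$

Then $v$ would be constant, contradicting the row sums. For $N=5$ this always efficient method is therefore not responsive, and by Theorem 13 it is not a discrepancy method.

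## References

[1] J. Aczél and T.L. Saaty. Procedures for synthesizing ratio judgements. *Journal of Mathematical Psychology*, 27:93–102, (1983).

[2] D.W. Barnette and B. Grünbaum. On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs. In: *The Many Facets of Graph Theory*, Lecture Notes in Mathematics 110, Springer, pages 27–40, 1969.

[3] J. Barzilai, W.D. Cook and B. Golany. Consistent weights for judgements matrices of the relative importance of alternatives. *Operations Research Letters*, 6:131–134, (1987).

[4] R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient weights from pairwise comparison matrices. *Mathematical Methods of Operations Research*, 64:271–284, (2006).

[5] S. Bozóki and L. Csató. Theoretical properties of the eigenvector method. arXiv:2603.24274, (2026).

[6] S. Bozóki and J. Fülöp. Efficient weight vectors from pairwise comparison matrices. *European Journal of Operational Research*, 264:419–427, (2018).

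[7] P. Chebotarev and E. Shamis. Characterizations of scoring methods for preference aggregation. *Annals of Operations Research*, 80:299–332, (1998).

[8] E.U. Choo and W.C. Wedley. A common framework for deriving preference values from pairwise comparison matrices. *Computers & Operations Research*, 31:893–908, (2004).

[9] W.D. Cook and M. Kress. Deriving weights from pairwise comparison ratio matrices: An axiomatic approach. *European Journal of Operational Research*, 37:355–362, (1988).

[10] L. Csató. Characterization of the row geometric mean ranking with a group consensus axiom. *Group Decision and Negotiation*, 27:1011–1027, (2018).

[11] L. Csató. A characterization of the Logarithmic Least Squares Method. *European Journal of Operational Research*, 276:212–216, (2019).

[12] L. Csató and D.G. Petróczy. On the monotonicity of the eigenvector method. *European Journal of Operational Research*, 292:230–237, (2021).

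[13] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19:2032–2066, (1991).

[14] G. Debreu. Topological methods in cardinal utility theory. In: *Mathematical Methods in the Social Sciences, 1959*, Stanford University Press, pages 16–26, 1960.

[15] J. Fichtner. On deriving priority vectors from matrices of pairwise comparisons. *Socio-Economic Planning Sciences*, 20:341–345, (1986).

[16] S. Furtado and C.R. Johnson. Analysis of natural cardinal ranking vectors for pairwise comparisons and the universal efficiency of the Perron geometric mean. arXiv:2408.00454, (2024).

[17] W.M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35:367–390, (1968).

[18] Gy. Maksa. Quasisums and generalized associativity. *Aequationes Mathematicae*, 69:6–27, (2005).

[19] G.J. Minty. Monotone networks. *Proceedings of the Royal Society of London, Series A*, 257:194–212, (1960).

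[20] T. Zaslavsky. Associativity in multary quasigroups: the way of biased expansions. *Aequationes Mathematicae*, 83:1–66, (2012).
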